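\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\WS}{\ensuremath{\mathit{WalkSAT}}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Direct Drift Analysis of \WS{} on Acyclic XOR-SAT Instances with Nonnegative Odd Cheeger Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Istrate, Bonchi\c{s} and Marin bounded the expected running time of \WS{} on acyclic instances of $k$-XOR-SAT whose dual hypergraph has nonnegative odd Cheeger drift. For $n$ variables their bound is $O(n^2\tau_{odd})$, where $\tau_{odd}$ is the odd Cheeger time, and it improves to $O(n/\delta)$ when the drift is at least $\delta>0$. Their proof passes through four auxiliary particle systems.

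We give a short proof that uses none of these systems. Each bound follows from one potential function on the set of violated equations. The proof needs the drift hypothesis only for single equations, and it works for every rule that selects the violated equation.
\end{abstract}

\section{Introduction}

Drift analysis \cite{HY} bounds the running time of a randomized search algorithm by exhibiting a potential that decreases, on average, at every step. Most of the work usually lies in finding the potential.

This paper concerns the local search procedure \WS{} \cite{Pap}, run on systems of linear equations modulo 2. Its behavior on random systems has been studied with methods of Statistical Physics \cite{BHW,SM}. When every variable occurs exactly twice, the violated equations perform annihilating random walks on a graph, and this gives polynomial bounds for individual satisfiable instances \cite{Ist}. The same observation was recently applied to Tseitin formulas \cite{GHJ}. When a variable occurs three or more times, however, one flip may increase the number of violated equations.

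Istrate, Bonchi\c{s} and Marin \cite{IBM} obtained bounds that allow such variables. Their main result \cite[Theorem 4]{IBM} applies to acyclic instances with nonnegative \emph{odd Cheeger drift}. Their proof, the only one we know of, extends the classical treatment of the voter model \cite{AF} to hypergraphs. It replaces \WS{} by a lazy annihilating walk, couples that to a coalescing walk of multisets, and reverses time to get a multiset voter model. This is compared with a randomly initialized two-party voter model, to which drift analysis is finally applied.

We show that \textbf{drift analysis applies to \WS{} itself}. For a single equation, the hypothesis of \cite{IBM} says that its variables occur at most twice on average. So the number of violated equations does not increase in expectation, and if the drift is positive this number is already a suitable potential. Otherwise we use a dichotomy: \emph{either an equation has a private variable, or all its variables occur exactly twice}. At an equation of the first kind a violation can simply disappear, and a concave function of the number of violations makes progress. At an equation of the second kind a violation takes a step of an ordinary random walk, and a hitting time makes progress. The potential is a weighted sum of the two.

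The ingredients are classical. Counting violated constraints was used in \cite{Ist} for a particular family, the triadic cycles. Our concave function is the gambler's-ruin function that underlies the analysis of 2-SAT in \cite{Pap}; a variant appears in \cite[Lemma 4]{IBM}. Coppersmith, Tetali and Winkler \cite{CTW} used hitting times to build a potential for adversarially scheduled walks. The hitting time estimates we need, and reprove, are the standard ones of \cite{AKLLR,CRRST}. What we add is the dichotomy, and the resulting way of combining the two potentials.

Sections~\ref{sec:problem} and~\ref{sec:prelim} describe the problem and fix notation. Section~\ref{sec:positive} settles the case of positive drift. The full result is stated in Section~\ref{sec:main}, and its proof is completed in Section~\ref{sec:proof}. The Appendix contains a complement, not used in that proof, on satisfiable instances that need not be acyclic.

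\section{Problem Statement}
\label{sec:problem}

\begin{definition}
Let $k\geq 2$. An instance $\Phi$ of \emph{$k$-XOR-SAT} consists of $m\geq 1$ linear equations over $\mathbb{F}_2$ in $n$ variables, with exactly $k$ distinct variables per equation. It is \emph{acyclic} if there is no nonempty set of equations in which every variable occurs an even number of times.
\end{definition}

Acyclicity means that the left-hand sides are linearly independent. An acyclic instance is therefore satisfiable and has $m\leq n$. We assume that every variable occurs in some equation, since discarding the others only decreases $n$.

Starting from an assignment $X$, \WS{} repeats the following step as long as some equation is violated:
\begin{itemize}
\item[-] select a violated equation uniformly at random;
\item[-] flip one of its $k$ variables, chosen uniformly at random.
\end{itemize}
Let $T(\Phi,X)$ be the number of steps. \textbf{The problem is to bound $\Ex[T(\Phi,X)]$, for all $X$, in terms of the structure of $\Phi$.}

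We also allow an arbitrary \emph{selection rule}: the violated equation may be selected in any way that depends on the past, provided that the variable is then chosen uniformly.

\section{Preliminaries}
\label{sec:prelim}

The next two definitions are taken from \cite{IBM}.

\begin{definition}
The \emph{dual} of $\Phi$ is the hypergraph $D(\Phi)=(V,E)$ whose vertices are the $m$ equations. Each variable contributes one hyperedge, the set of equations containing it; hyperedges may be repeated. A hyperedge of size one, that is, a private variable, is a \emph{self-loop}. Every vertex lies in exactly $k$ hyperedges.
\end{definition}

\begin{definition}
Given $A\subseteq V$, consider the pairs $(v,e)$ with $v\in e\in E$ and $|e\cap A|$ odd. Let $E^-(A)$ consist of those with $v\in A$, and $E^+(A)$ of those with $v\notin A$. The \emph{odd Cheeger drift} of $A$ and the \emph{odd Cheeger time} of $D(\Phi)$ are
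\[
D_{odd}(A)=\frac{|E^-(A)|-|E^+(A)|}{|E^-(A)|+|E^+(A)|},
\qquad
\tau_{odd}=\max_{\emptyset\neq A\subseteq V}\frac{km}{|E^-(A)|}.
\]
The denominators are nonzero for all nonempty $A$ exactly when $\Phi$ is acyclic.
\end{definition}

\begin{remark}
Definition 15 of \cite{IBM} prints the numerator of $D_{odd}$ with the opposite sign. Our sign is the one used in Examples 6--8 of that paper and in its final drift computation. With the printed sign every acyclic instance would have $D_{odd}(V)=-1$, and the theorem would be vacuous.
\end{remark}

For $v\neq w$ let $c(v,w)=c(w,v)$ be the number of hyperedges containing both, and put $c(v,v)=0$. Call $v,w$ \emph{adjacent} if $c(v,w)\geq 1$. Define
\[
d(v)=\sum_{w}c(v,w)=\sum_{e\ni v}(|e|-1).
\]
Since $|E^-(\{v\})|=k$ and $|E^+(\{v\})|=d(v)$, we have
\begin{equation}
\label{eq:single}
D_{odd}(\{v\})=\frac{k-d(v)}{k+d(v)}
\qquad\text{and}\qquad
\tau_{odd}\geq m.
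\end{equation}
This is all that the main proof uses about the two parameters.

Our tool is the Additive Drift Theorem.

\begin{proposition}[\cite{HY}]
\label{prop:drift}
Let $(Y_t)_{t\geq0}$ be a bounded nonnegative process adapted to a filtration $(\mathcal F_t)$, let $T$ be a stopping time, and let $\epsilon>0$. If $\Ex[Y_{t+1}-Y_t\mid\mathcal F_t]\leq-\epsilon$ whenever $t<T$, then $\Ex[T]\leq \Ex[Y_0]/\epsilon$.
\end{proposition}

\begin{proof}
Summing the hypothesis gives $0\leq \Ex[Y_{\min(t,T)}]\leq \Ex[Y_0]-\epsilon\,\Ex[\min(t,T)]$. Let $t\to\infty$.
\end{proof}

\section{A Special Case: Positive Drift}
\label{sec:positive}

Let $B\subseteq V$ be the current set of violated equations. A step of \WS{} selects $v\in B$, chooses a uniformly random hyperedge $e\ni v$, and replaces $B$ by the symmetric difference $B'=B\mathbin{\triangle}e$. Expectations involving $B'$ are always over the choice of $e$, conditional on the past and on $v$. Our estimates hold for each $v\in B$, which is why the selection rule plays no role.

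For a function $h$ on $V$ write $h(B)=\sum_{w\in B}h(w)$.

\begin{lemma}
\label{lem:step}
For every $h:V\to[0,\infty)$,
\[
\Ex[h(B')-h(B)]\leq \frac1k\sum_w c(v,w)h(w)-h(v).
\]
\end{lemma}

\begin{proof}
The vertex $v$ leaves $B$, and only vertices of $e\setminus\{v\}$ can enter. A given $w$ belongs to $e\setminus\{v\}$ with probability $c(v,w)/k$.
\end{proof}

Taking $h\equiv1$ we get
\begin{equation}
\label{eq:count}
\Ex\big[|B'|-|B|\big]\leq-\frac{k-d(v)}{k}.
\end{equation}

\begin{proposition}
\label{prop:positive}
If $D_{odd}(\{v\})\geq\delta>0$ for all $v\in V$, then $\Ex[T(\Phi,X)]\leq m/\delta$ for every $X$ and every selection rule.
\end{proposition}

\begin{proof}
By \eqref{eq:single} we have $k-d(v)\geq\delta k$, so the right-hand side of \eqref{eq:count} is at most $-\delta$. Apply Proposition~\ref{prop:drift} to the potential $|B|\leq m$.
\end{proof}

\section{Beyond positive drift}
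\label{sec:main}

When $d(v)=k$, inequality \eqref{eq:count} guarantees no progress. The second part of the following theorem covers this case. The theorem contains the main result of \cite{IBM}, where the drift hypotheses are imposed on all nonempty sets and the selection is uniform.

\begin{theorem}
\label{thm:main}
Let $\Phi$ be an acyclic instance of $k$-XOR-SAT with $m$ equations and $n$ variables. The following hold for every initial assignment $X$ and every selection rule.
\begin{itemize}
\item[(i).] If $D_{odd}(\{v\})\geq\delta>0$ for all $v\in V$, then
\[
\Ex[T(\Phi,X)]\leq m/\delta\leq n/\delta.
\]
\item[(ii).] If $D_{odd}(\{v\})\geq0$ for all $v\in V$, then
\[
\Ex[T(\Phi,X)]\leq 2km^3\leq 4n^2\,\tau_{odd}.
\]
\end{itemize}
\end{theorem}

\begin{example}
Let $k=3$, and suppose that the three variables of each equation occur in $\Phi$ once, twice and three times, respectively. The private variables make $\Phi$ acyclic, and $d(v)=3$ for all $v$. The number of violated equations can increase, but Case (ii) bounds the expected running time by $6m^3$.
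\end{example}

\begin{remark}
The bounds $m/\delta$ and $2km^3$ are proved using only the process $B\mapsto B\mathbin{\triangle}e$, the \emph{annihilating random walk} of \cite{IBM}. They hold on any $k$-regular hypergraph with $m$ vertices that satisfies the respective drift hypothesis and has $E^-(A)\neq\emptyset$ for all nonempty $A$. The first bound does not even need regularity: replace $k$ by the degree of $v$. Since $2km^3\leq 2km^2\tau_{odd}$, for fixed $k$ this also gives the hypergraph form of the result \cite[Theorem 6]{IBM}. That statement formally permits $E^-(V)=\emptyset$, in which case $D_{odd}(V)$ and $\tau_{odd}$ are undefined; the Appendix gives a bound for this case too.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Case (i) is Proposition~\ref{prop:positive}, together with $m\leq n$. In Case (ii) the hypothesis reads
\begin{equation}
\label{eq:hyp}
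d(v)\leq k\qquad\text{for all }v\in V.
\end{equation}
Let $S$ be the set of vertices that have a self-loop. We give one potential that decreases when the selected vertex is in $S$, and one that decreases when it is outside $S$. Then we add them.

\subsection{Equations with a private variable}

Let $q(x)=x(2m-x)$, so that $0\leq q\leq m^2$ on $[0,m]$. If $x\leq m$ and $\Delta$ is a bounded random variable with $\Ex[\Delta]\leq0$, then
\begin{equation}
\label{eq:concave}
\Ex[q(x+\Delta)-q(x)]=2(m-x)\,\Ex[\Delta]-\Ex[\Delta^2]\leq-\Pr[\Delta=-1].
\end{equation}
By \eqref{eq:count} and \eqref{eq:hyp} this applies to $x=|B|$ and $\Delta=|B'|-|B|$. If $v\in S$, then with probability at least $1/k$ a self-loop is chosen, and $\Delta=-1$. Therefore
\begin{equation}
\label{eq:q}
\Ex\big[q(|B'|)-q(|B|)\big]\leq
\begin{cases}
-1/k & \text{if }v\in S,\\
0 & \text{if }v\notin S.
\end{cases}
\end{equation}

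\subsection{Equations without a private variable}

\begin{lemma}
\label{lem:hit}
If $\Phi$ is acyclic and satisfies \eqref{eq:hyp}, there is a function $h:V\to[0,km^2]$ such that
\begin{equation}
\label{eq:h}
\frac1k\sum_w c(v,w)h(w)-h(v)\leq
\begin{cases}
m-1 & \text{if }v\in S,\\
-1 & \text{if }v\notin S.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
If $v\notin S$, each of the $k$ hyperedges at $v$ has size at least two. By \eqref{eq:hyp} they all have size exactly two, and $d(v)=k$. A connected component disjoint from $S$ would thus meet every hyperedge in zero or two vertices, contrary to acyclicity. So every vertex is joined to $S$ by a path.

Consider one walker that moves from $v\notin S$ to $w$ with probability $c(v,w)/k$, and stops on reaching $S$. Let $h(v)$ be its expected number of steps when started at $v$. This is finite, because $V$ is finite and $S$ is reachable from everywhere. We have $h=0$ on $S$, while conditioning on the first step gives
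\[
h(v)=1+\frac1k\sum_w c(v,w)h(w)\qquad(v\notin S).
\]
This proves the second case of \eqref{eq:h}.

Rewrite the last equation as $\sum_w c(v,w)(h(v)-h(w))=k$, and sum it over the set $A=\{v:h(v)>x\}$, where $x\geq0$. This set is disjoint from $S$. By symmetry of $c$ the terms with $w\in A$ cancel, leaving
\begin{equation}
\label{eq:cut}
\sum_{v\in A,\ w\notin A}c(v,w)\big(h(v)-h(w)\big)=k|A|\leq k(m-1).
\end{equation}
Every term on the left is nonnegative. We use this twice.
\begin{itemize}
\item[-] Take $x=0$, so that $A=V\setminus S$, and keep only the terms with a given $w\in S$. We get $\sum_v c(v,w)h(v)\leq k(m-1)$, which is the first case of \eqref{eq:h} at $w$.
\item[-] Given adjacent $v,w$ with $h(v)>h(w)$, take $x=h(w)$ and keep only their term. We get $h(v)-h(w)\leq km$. Following a path of fewer than $m$ steps to $S$ shows that $h\leq km^2$. \qedhere
\end{itemize}
\end{proof}

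\subsection{Completing the proof}

With $h$ as in Lemma~\ref{lem:hit}, define
\[
\Psi(B)=h(B)+km\cdot q(|B|),\qquad\text{so that}\qquad 0\leq\Psi\leq 2km^3.
\]
Lemma~\ref{lem:step}, \eqref{eq:h} and \eqref{eq:q} give
\[
\Ex[\Psi(B')-\Psi(B)]\leq
\begin{cases}
(m-1)-m=-1 & \text{if }v\in S,\\
-1+0=-1 & \text{if }v\notin S.
\end{cases}
\]
By Proposition~\ref{prop:drift}, $\Ex[T(\Phi,X)]\leq2km^3$.

It remains to express this bound in terms of $n$ and $\tau_{odd}$. Every integer $j$ satisfies $j-2\leq j(j-2)$, so \eqref{eq:hyp} implies
\[
km-2n=\sum_{e\in E}(|e|-2)\leq\sum_{e\in E}|e|(|e|-2)=\sum_{v\in V}(d(v)-k)\leq0.
\]
Multiplying the inequalities $km\leq2n$, $m\leq n$ and $m\leq\tau_{odd}$ yields $2km^3\leq4n^2\tau_{odd}$. \qed

\section{Conclusions}

The bounds of \cite{IBM} for acyclic instances follow from a local condition, namely that the variables of each equation occur at most twice on average. Under this condition a violation can multiply only at an equation where it can also disappear, and one potential function accounts for both effects.

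For uniform selection the Appendix improves $2km^3$ to $2km^2$. We do not know whether a bound $O(km^2)$ holds, under the hypotheses of Theorem~\ref{thm:main}(ii), for every selection rule.

\section*{Appendix: Removing acyclicity under uniform selection}

The authors of \cite{IBM} expected that acyclicity could be dropped. We confirm this for satisfiable instances and uniform selection, with a better bound. Unlike the proof above, the argument borrows their lazy walk and two-party voter model. We relate the two by transposing a matrix, which is the standard cancellative duality \cite{Gri}. The saving comes from starting the voter model at a single vertex and counting only those lazy steps that flip a variable.

Let $\tau^*$ be the maximum of $km/|E^-(A)|$ over the sets $A$ with $E^-(A)\neq\emptyset$. For acyclic instances $\tau^*=\tau_{odd}$.

\begin{theorem}
\label{thm:cyclic}
Let $\Phi$ be a satisfiable instance of $k$-XOR-SAT with $D_{odd}(\{v\})\geq0$ for all $v\in V$. Under uniform selection, $\Ex[T(\Phi,X)]\leq2m\tau^*\leq2km^2$ for every $X$.
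\end{theorem}

\begin{proof}
First, nonnegative drift passes from singletons to every $A\subseteq V$. With $a_e=|e\cap A|$,
\begin{equation}
\label{eq:global}
|E^-(A)|-|E^+(A)|=\sum_{e:\ a_e\text{ odd}}(2a_e-|e|)\geq\sum_{e\in E}a_e(2-|e|)=\sum_{v\in A}(k-d(v))\geq0.
\end{equation}
The first inequality holds term by term. If $a_e$ is odd then $a_e\geq1$, and if $a_e$ is even then $a_e=0$ or $|e|\geq2$.

Identify subsets of $V$ with column vectors over $\mathbb F_2$. Draw $(v_t,e_t)$, $t\geq1$, independently and uniformly from the $km$ pairs with $v\in e$. Put $M_t=I+\mathbf 1_{e_t}\mathbf 1_{\{v_t\}}^{\top}$ and $B_t=M_t\cdots M_1B_0$, where $B_0$ is the set of equations violated by $X$. Step $t$ is a step of \WS{} if $v_t\in B_{t-1}$, and does nothing otherwise. Hence
\begin{equation}
\label{eq:occupation}
\Ex[T(\Phi,X)]=\sum_{t\geq0}\Pr[v_{t+1}\in B_t]=\frac1m\sum_{u\in V}\sum_{t\geq0}\Pr[u\in B_t].
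\end{equation}

Fix $u$, and let $A_t=M_t^\top\cdots M_1^\top\mathbf 1_{\{u\}}$. Thus $A_0=\{u\}$, and step $t$ toggles $v_t$ exactly when $|A_{t-1}\cap e_t|$ is odd. The products $M_t\cdots M_1$ and $M_1\cdots M_t$ have the same distribution, so
\[
\Pr[u\in B_t]=\Pr\big[\,|A_t\cap B_0|\text{ is odd}\,\big].
\]
Let $\sigma$ be the first time at which $A_t$ meets every hyperedge evenly. From then on $A_t$ is constant. Since $\Phi$ is satisfiable, $B_0$ is a sum of hyperedges modulo 2, and so $|A_t\cap B_0|$ is even for $t\geq\sigma$. The inner sum in \eqref{eq:occupation} is therefore at most $\sum_{t\geq0}\Pr[\sigma>t]=\Ex[\sigma]$.

For $t<\sigma$ the size of $A_t$ drops by one with probability $|E^-(A_t)|/(km)\geq1/\tau^*$, grows by one with probability $|E^+(A_t)|/(km)$, and otherwise stays the same. By \eqref{eq:global} and \eqref{eq:concave}, $q(|A_t|)$ decreases in expectation by at least $1/\tau^*$. Proposition~\ref{prop:drift} gives $\Ex[\sigma]\leq q(1)\tau^*\leq2m\tau^*$. Substituting in \eqref{eq:occupation} and using $\tau^*\leq km$ completes the proof.
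\end{proof}

\begin{example}
For the system $x_{i-1}+x_i=0$, $1\leq i\leq m$, we have $\tau^*=m$. A single violation at position $i$ performs a simple random walk until it steps off one end, which takes $i(m+1-i)$ steps on average. Taking $i=\lceil m/2\rceil$ shows that the order $m\tau^*$ in Theorem~\ref{thm:cyclic} cannot be improved in general.
\end{example}

\end{document}
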